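# Sample Quality in Recursive Importance Sampling beyond Independent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive Bayesian samplers reuse draws from one partial posterior to approximate a later one, and their cost depends on how quickly these draws lose quality. Barreto and Hooten (2025) found the limiting distribution of this quality for a single update with i.i.d. observations, and conjectured an extension under local asymptotic normality. We give a necessary and sufficient condition for the extension, allowing dependent data, misspecification, several learning rates, and parameters that cannot be estimated consistently. The convergence holds jointly over updates, and successive qualities are asymptotically independent. Under the original assumptions, we prove that the whole quality trajectory converges to a functional of Brownian motion. We also obtain the limiting frequency of adaptive replenishment with consistent proposals. For Matérn regression with a nugget on a fixed domain and a compactly supported prior, we derive an explicit limit in which only two parameters contribute to degeneration.

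*Keywords:* Bayesian, Effective Sample Size, Gaussian Process, Local Asymptotic Normality, Renewal Process

## 1 Introduction

Large data sets have made it attractive to fit Bayesian models in stages. Recursive methods draw a sample from the posterior given part of the data and reweight it, in parallel, as the remaining observations are added (Chopin 2002; Hooten et al. 2021). The weights eventually degenerate and the sample must be replenished, so the speed of degeneration determines the cost of the procedure.

Chopin (2002) and Chopin et al. (2013) showed that, in regular models, the weights remain stable over batches proportional to the current sample size. Del Moral et al. (2012) analyzed adaptive resampling for fixed data as the number of particles grows. Yoo et al. (2026) studied the effective sample size of tempered proposals in a conjugate normal model.

The closest result to ours is Theorem 3.1 of Barreto and Hooten (2025), hereafter BH. Let $Q(n|m)$ be the relative effective sample size when the posterior given $m$ observations is the proposal for the posterior given $n$. For regular and possibly misspecified i.i.d. models with $d$ parameters, BH proved that
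$$
Q(n|m)\overset{d}{\to}\{\alpha(2-\alpha)\}^{d/2}\exp\Big\{-\tfrac{1-\alpha}{2-\alpha}\,z'\mathbf Mz\Big\}\quad\text{if } m/n\to\alpha\in(0,1), \tag{1}
$$
where $z$ is standard normal and the matrix $\mathbf M$ measures misspecification. They raised four questions, which we address as follows.

1. They conjectured an extension under local asymptotic normality (LAN) and additional conditions. Theorem 3.1 identifies exactly which condition is needed, and Example 3.1 shows that it is not automatic.
2. Their simulations suggested convergence of the trajectory indexed by $\alpha\in[0,1]$. Theorem 3.3 proves this with no new assumption.
3. They asked for a limit when replenishment is imperfect and triggered by an estimate of $Q$. Theorem 3.4 gives one, assuming consistent proposals and a cap on the age of the sample.
4. They asked how the quality behaves in the geostatistical model. Theorem 4.1 gives the limit for compactly supported priors, and it differs from (1).

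Section 2 describes the procedure, Section 3 states the general results, and Section 4 applies them. Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Methods

### 2.1 Sample Quality

We use $[\cdot]$ for densities, $\Pi$ for the prior, and $\pi_n$ for the posterior given $y_{1:n}$ or its density. All posteriors are assumed proper. Fix a reference value $\theta^*$ and set
$$
\ell_n(\theta)=\log\frac{[y_{1:n}|\theta]}{[y_{1:n}|\theta^*]},\qquad Z(f;A)=\int_Ae^{f}\,d\Pi,\qquad Z(f)=Z(f;\Theta).
$$
For $m\le n$, the quality is
$$
Q(n|m)=\Big\{\int\frac{\pi_n^2}{\pi_m}\Big\}^{-1}=\frac{Z(\ell_n)^2}{Z(\ell_m)\,Z(2\ell_n-\ell_m)}\in[0,1], \tag{2}
$$
with $0/0=0$ in integrands. The last factor normalizes a posterior in which the new batch is counted twice. We denote this distribution by
$$
\pi_{m,n}(A)=Z(2\ell_n-\ell_m;A)/Z(2\ell_n-\ell_m),
$$
and set $\pi_{m,n}=0$ when the denominator is infinite.

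### 2.2 Replenishment

Take update times with $n_j/n_{j+1}\to\alpha\in(0,1)$, a threshold $q\in(0,1)$, and an integer $\bar r\ge1$. Replenishing at step $i$ means drawing $M_i$ conditionally i.i.d. values from a density $g_i$, which may depend on the data and on earlier draws. At a later step $j$, these values have weights $w=\pi_{n_j}/g_i$ and estimated quality
$$
\hat Q_{i,j}=\frac{(M_i^{-1}\sum w)^2}{M_i^{-1}\sum w^2}. \tag{3}
$$
We replenish at step 1. After replenishing at step $i$, we do so again at the first $j$ with $\hat Q_{i,j}<q$ or $j-i=\bar r$. Apart from the cap $\bar r$ and the varying sample size, this is the rule in Algorithm 4 of BH.

Let $\hat Q_j$ be the estimate monitored at step $j$, and let $N_j$ be the number of replenishments up to step $j$.

## 3 Theory

### 3.1 Notation and Assumptions

Probabilities refer to the true distribution of the data, which need not belong to the model, and suprema are assumed measurable. Write $\theta=(\psi,\eta)\in\Theta=\Psi\times H$, where $\psi^*$ is interior to $\Psi\subseteq\mathbb R^d$, and put $u=\psi-\psi^*$. The component $\eta$ collects parameters whose posterior does not concentrate. It may be absent.

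**(A1)** $\Pi(d\theta)=p(\psi,\eta)\,d\psi\,\Lambda(d\eta)$ for a probability measure $\Lambda$, and $p(\psi,\eta)\to p_*\in(0,\infty)$ uniformly in $\eta$ as $\psi\to\psi^*$.

**(A2)** There are positive definite matrices $J_n$, possibly random, and random vectors $U_n$, with $J_n^{-1}=o_P(1)$ and $J_n^{-1/2}U_n=O_P(1)$. There is also an almost surely bounded random function $\lambda$ on $H$ such that, for every $R$,
$$
\sup_{\theta\in E_n(R)}\big|\ell_n(\theta)-u'U_n+\tfrac12u'J_nu-\lambda(\eta)\big|=o_P(1),\qquad E_n(R)=\{\theta:u'J_nu\le R^2\}. \tag{4}
$$

**(A3)** $\pi_n\{E_n(R_n)\}\to1$ in probability whenever $R_n\to\infty$.

Without $\eta$, and with $J_n$ a deterministic multiple of a fixed matrix, these are the LAN and concentration conditions of Kleijn and van der Vaart (2012). Explicit limits use one more assumption.

**(A4)** $J_n=\operatorname{diag}(n^{\rho_1}V_1,\dots,n^{\rho_K}V_K)$, where $\rho_k>0$ and $V_k$ is a fixed $d_k\times d_k$ matrix. Whenever $n_i/N\to t_i>0$ for finitely many $i$, the blocks $N^{-\rho_k/2}U_{n_i,k}$ converge jointly in distribution to $W_k^{1/2}\tilde{\mathbb B}_k(t_i^{\rho_k})$. Here the $W_k$ are covariance matrices and the $\tilde{\mathbb B}_k$ are independent standard Brownian motions.

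We consider sequences of pairs $m\le n$, indexed by $N$, with $m\to\infty$. A sequence is *comparable* if $J_m\preceq J_n$ and $\operatorname{tr}(J_m^{-1}J_n)=O_P(1)$. Under (A4), this means that $n/m$ is bounded. The condition that decides the conjecture is the following.

**(C)** $\pi_{m,n}\{E_n(R_N)\}\to1$ in probability whenever $R_N\to\infty$.

A statement holds *for slow* $R_N$ if there is a sequence $\bar R_N\to\infty$ such that it holds whenever $R_N\to\infty$ and $R_N\le\bar R_N$. By monotonicity, it suffices to check (A3) and (C) for slow radii.

Finally, we recall the setting of BH.

**(I)** The data and the model are i.i.d., $\eta$ is absent, and (A1) holds. The function $\log[y|\theta]$ is differentiable at $\theta^*$ and Lipschitz near $\theta^*$ with a square integrable constant. The function $\mathcal K(\theta)=-\mathbb E\ell_1(\theta)$ is uniquely minimized at $\theta^*$ and equals $\frac12u'Vu+o(|u|^2)$, with $V$ positive definite. Condition (A3) holds with $J_n=nV$.

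By Lemma 2.1 of Kleijn and van der Vaart (2012), (I) implies (A2), with $U_n$ the sum of the scores. These have mean zero and a finite covariance $W$, so (A4) holds with $K=\rho_1=1$. BH also assume that the maximum likelihood estimator (MLE) exists and is consistent. It is then $\sqrt n$-consistent by Lemma 2.2 of the same paper, and (4) gives
$$
\sup_\theta\ell_n(\theta)=O_P(1). \tag{5}
$$

### 3.2 Convergence Results

Let $\delta=J_n^{-1}U_n-J_m^{-1}U_m$. The quality of $\mathrm{Normal}(J_m^{-1}U_m,J_m^{-1})$ as a proposal for $\mathrm{Normal}(J_n^{-1}U_n,J_n^{-1})$ is
$$
Q_0(n|m)=\frac{|J_m|^{1/2}\,|2J_n-J_m|^{1/2}}{|J_n|}\exp\{-\delta'(2J_m^{-1}-J_n^{-1})^{-1}\delta\}\in(0,1]. \tag{6}
$$
Under (A4), let $\mathbf M_k=W_k^{1/2}V_k^{-1}W_k^{1/2}$, and let $\mathbb B_k$ be independent standard Brownian motions in $\mathbb R^{d_k}$. For $0<s<t$, define
$$
\mathcal Q(t|s)=\prod_{k=1}^K\{\alpha_k(2-\alpha_k)\}^{d_k/2}\exp\Big\{-\tfrac{1-\alpha_k}{2-\alpha_k}z_k'\mathbf M_kz_k\Big\}, \tag{7}
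$$
where
$$
\alpha_k=(s/t)^{\rho_k},\qquad z_k=\frac{\mathbb B_k(s^{-\rho_k})-\mathbb B_k(t^{-\rho_k})}{(s^{-\rho_k}-t^{-\rho_k})^{1/2}}.
$$

**Theorem 3.1.** *Assume (A1)–(A3).*

*(a) For comparable pairs and slow $R_N$,*
$$
Q(n|m)=Q_0(n|m)\;\pi_{m,n}\{E_n(R_N)\}\;\{1+o_P(1)\}. \tag{8}
$$
*Thus $Q\le Q_0+o_P(1)$, and $Q-Q_0=o_P(1)$ if and only if (C) holds.*

*(b) Assume also (A4), and take finitely many pairs with $(m_i,n_i)/N\to(s_i,t_i)$, where $0<s_i<t_i$. Then*
$$
\big(Q(n_i|m_i)\big)_i\overset{d}{\to}\big(\mathcal Q(t_i|s_i)\big)_i
$$
*if and only if every pair satisfies (C).*

The parameters in $\eta$ do not appear in the limit. Qualities over non-overlapping intervals use disjoint Brownian increments, so they are asymptotically independent. In particular, if some $W_k\ne0$, the worst quality along any fixed geometric schedule tends to zero.

**Proposition 3.2.** *Assume (A1) and (A2), and take comparable pairs. Then (A3) and (C) both hold in either of the following cases.*

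*(i) Condition (A3) holds and $\sup_\theta\{\ell_n(\theta)-\ell_m(\theta)\}=O_P(1)$.*

*(ii) The component $\eta$ is absent, $\Theta$ is convex, the prior density is bounded, and each $\log[y_i|y_{1:(i-1)},\theta]$ is concave in $\theta$.*

Under (I) and (5), case (i) applies, and Theorem 3.1 contains (1) with $\mathbf M=W^{1/2}V^{-1}W^{1/2}$. The next example shows that LAN and concentration alone do not suffice, even for a correctly specified i.i.d. model.

**Example 3.1.** Take a uniform prior on $\Theta=(-1,1)\cup(2,3)$, and let the data have the standard normal density $\varphi$. Set $[y|\theta]=\varphi(y-\theta)$ for $|\theta|<1$, and
$$
[y|\theta]=\tfrac12\varphi(y)+\tfrac18|y-\theta|^{-1/2}\,1(0<|y-\theta|<1)\quad\text{for }\theta\in(2,3).
$$
Let $A_n$ be the event that fewer than $n/3$ observations exceed 1. Its true probability tends to one. Under any $\theta\in(2,3)$, its probability is at most $e^{-n/18}$ by Hoeffding's inequality. Hence $\mathbb E\{1_{A_n}Z(\ell_n;(2,3))\}\le e^{-n/18}$, while the normal part of the model contributes mass of order $n^{-1/2}$. Therefore (I) holds, and so do (A1)–(A4).

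If $m/n\to\alpha<1$, then with probability tending to one some $y_i$ with $m<i\le n$ lies in $(2,3)$. On that interval, $e^{2\ell_n-\ell_m}$ exceeds a positive multiple of $|\theta-y_i|^{-1}$, which is not integrable. Thus $\mathbb P\{Q(n|m)=0\}\to1$.

We next consider the whole trajectory.

**Theorem 3.3.** *Assume (I) and (5). Let $Q_N(\alpha)=Q(\lfloor N/\alpha\rfloor\,|\,N)$ for $\alpha\in(0,1]$, and let $Q_N(0)=0$. Then $Q_N$ converges weakly, in the supremum norm on $[0,1]$, to the continuous process*
$$
\alpha\mapsto\{\alpha(2-\alpha)\}^{d/2}\exp\Big\{-\frac{\mathbb B(1-\alpha)'\,\mathbf M\,\mathbb B(1-\alpha)}{2-\alpha}\Big\},
$$
*where $\mathbb B$ is a standard Brownian motion in $\mathbb R^d$.*

The hypotheses concern one sample size at a time, and (5) supplies no moments. Uniformity comes from a maximal inequality for maximized likelihood ratios (Lemma A.2). The theorem also covers the endpoints excluded from (1): in probability, $Q(n|m)\to1$ if $m/n\to1$, and $Q(n|m)\to0$ if $m\to\infty$ and $m/n\to0$.

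For the procedure in Section 2.2, set $g_j=\pi_{n_j}$ at steps without replenishment. We require

**(P)** $M_j\to\infty$, $\ \int|g_j-\pi_{n_j}|=o_P(1)$, and $\ \sup_\theta\pi_{n_j}/g_j=O_P(1)$.

No rate is imposed on $M_j$ or on the approximation error. The last requirement is the usual one for defensive proposals (Hesterberg 1995).

**Theorem 3.4.** *Assume (A1)–(A4) with some $W_k\neq0$, condition (P), and condition (C) for the pairs $(n_j,n_{j+r})$ with $1\le r\le\bar r$. Put*
$$
\mathcal Q_r=\mathcal Q(\alpha^{-r}|1),\qquad\gamma=\min\big(\bar r,\ \inf\{r\ge1:\mathcal Q_r<q\}\big).
$$
*Then $N_j/j\to1/\mathbb E\gamma$ in probability and, for every continuous $f$ on $[0,1]$,*
$$
\mathbb Ef(\hat Q_j)\to\frac1{\mathbb E\gamma}\,\mathbb E\sum_{r=1}^{\gamma}f(\mathcal Q_r).
$$

Processing $n$ observations therefore takes $\{1+o_P(1)\}\log n/\{\mathbb E\gamma\,\log(1/\alpha)\}$ replenishments. The cap does not affect these limits once $\bar r$ is large enough that the deterministic factor of $\mathcal Q_{\bar r}$ is below $q$.

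## 4 Applications

### 4.1 Regression with Dependent Observations

Let $(x_i,y_i)$ be stationary, ergodic, and square integrable, with $V=\mathbb Ex_ix_i'$ positive definite and $\theta^*=V^{-1}\mathbb Ex_iy_i$. The regressors may include lagged responses. We fit the conditional model $\mathrm{Normal}(x_i'\theta,1)$ with a bounded prior density that is continuous and positive at $\theta^*$.

The ergodic theorem gives (A2) with $J_n=nV$ and $U_n=\sum_{i\le n}x_i(y_i-x_i'\theta^*)$. Proposition 3.2(ii) gives (A3) and (C). If $U_n$ satisfies a functional central limit theorem, then (1) holds with $W$ equal to the long-run covariance of the scores.

### 4.2 Gaussian Process Regression

Consider the geostatistical model used by BH,
$$
y_{1:n}\mid\beta,\sigma^2,\tau^2,\phi\sim\mathrm{Normal}_n\big(X\beta,\ \sigma^2\{(1-\tau^2)\mathbf R(\phi)+\tau^2I\}\big),
$$
where $\mathbf R(\phi)$ is the Matérn correlation matrix with known smoothness $\nu>0$. The locations $s_i$ are i.i.d., with a bounded Riemann integrable density whose support $\mathcal S\subset\mathbb R^D$ is compact. Row $i$ of $X$ is $x(s_i)'$, for a smooth function $x$ on $\mathbb R^D$.

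Because $Q$ is invariant under reparametrization, we may use
$$
\zeta=2\nu/\phi^2,\qquad\kappa=\sigma^2(1-\tau^2)\zeta^\nu,\qquad v=\sigma^2\tau^2.
$$
The spatial covariance is then $\kappa K_\zeta$, where $K_\zeta$ has spectral density $c_{\nu,D}(\zeta+|\omega|^2)^{-\nu-D/2}$.

**Theorem 4.1.** *Let $D\le3$ and $\rho=D/(2\nu+D)$. Suppose the prior density of $(\kappa,v,\zeta,\beta)$ is continuous and positive on a compact box on which $\kappa,v,\zeta>0$, and is zero elsewhere. Suppose that, given the locations, the data follow the model at an interior point of the box.*

*Then (A1)–(A4) hold, and (C) holds whenever $n/m$ is bounded. If $m/n\to\alpha\in(0,1)$, then*
$$
Q(n|m)\overset{d}{\to}\prod_{k=1}^2\{\alpha_k(2-\alpha_k)\}^{1/2}\exp\Big\{-\tfrac{1-\alpha_k}{2-\alpha_k}z_k^2\Big\},\qquad\alpha_1=\alpha^{\rho},\quad\alpha_2=\alpha, \tag{9}
$$
*where $z_1$ and $z_2$ are independent standard normal variables.*

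The limit does not depend on the true parameter, the prior, the design density, or the number of covariates. Its mean is $\prod_k(2-\alpha_k)\{\alpha_k/(4-3\alpha_k)\}^{1/2}$. The simulations of BH have $\nu=3/2$, $D=2$, $\alpha=1/2$, and six parameters. For these values, the mean of (9) is $0.55$, whereas (1) with $d=6$ and $\mathbf M=I$ has mean $0.09$.

The structure behind (9) is familiar in spatial statistics. Zhang (2004) showed that the range cannot be estimated consistently, and Li (2022) found the limiting posterior without a nugget. The rate $n^{\rho/2}$ appears in Chen et al. (2000) for the Ornstein–Uhlenbeck process, and in Tang et al. (2021) under eigenvalue assumptions. For recent likelihood theory, see Simas and Wallin (2026) and arXiv:2612.19977. We prove the likelihood expansion that we need so that the argument is self-contained. Our contribution is the limit of $Q$, which also requires (C) and joint control of nested samples.

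## 5 Discussion

Under the conditions above, each block of parameters loses quality according to its own learning rate, and parameters that are never learned have no asymptotic effect. This gives a precise form to the suggestion in BH that strong dependence can slow degeneration.

Some restrictions remain. Theorem 3.3 is proved only for i.i.d. data. Theorem 3.4 assumes (P), which we have not derived for a particular fitted family such as normal mixtures. It also uses the cap $\bar r$, because a collapsed sample can report high quality for a long time. Theorem 4.1 concerns the exact likelihood and compactly supported priors, so it does not cover the Vecchia approximation or the untruncated priors used by BH.

## A Technical Proofs

Each theorem is proved after the lemmas it uses. The positive constants $c$ and $C$ may change between occurrences.

### A.1 The General Limit

The first lemma localizes on slowly growing sets, as in Kleijn and van der Vaart (2012) and BH.

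**Lemma A.1.** *Assume (A1) and (A2), and take comparable pairs. Let $(f,U,J)$ be any of*
$$
(\ell_m,U_m,J_m),\qquad(\ell_n,U_n,J_n),\qquad(2\ell_n-\ell_m,\ 2U_n-U_m,\ 2J_n-J_m).
$$
*Put $c_\lambda=p_*(2\pi)^{d/2}\int e^\lambda d\Lambda$. For slow $R_N$,*
$$
Z\{f;E_n(R_N)\}=c_\lambda|J|^{-1/2}\exp(\tfrac12U'J^{-1}U)\{1+o_P(1)\}.
$$
*In particular, $|J_n|^{1/2}Z\{f;E_n(R_N)\}$ and its reciprocal are $O_P(1)$.*

*Proof.* Since $E_n(R)\subseteq E_m(R)$, equation (4) gives
$$
f(\theta)=u'U-\tfrac12u'Ju+\lambda(\eta)+o_P(1)
$$
uniformly on $E_n(R)$. In the third case, this uses $2\lambda-\lambda=\lambda$. Also $\sup_{E_n(R)}|u|=o_P(1)$, so $p\to p_*$ uniformly there in probability. A diagonal argument extends these statements to slow $R_N$.

Completing the square gives the stated expression multiplied by the $\mathrm{Normal}(J^{-1}U,J^{-1})$ probability of $\{u'J_nu\le R_N^2\}$. In all three cases, $U'J^{-1}U$, $\operatorname{tr}(J^{-1}J_n)$, and $\operatorname{tr}(J_n^{-1}J)$ are $O_P(1)$. For the third, use $J_m\preceq J_n\preceq J\preceq2J_n$. Hence that probability tends to one, and the last assertion also follows. ∎

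*Proof of Theorem 3.1.* Write $E=E_n(R_N)$. From (2),
$$
Q(n|m)=\frac{Z(\ell_n;E)^2}{Z(\ell_m;E)\,Z(2\ell_n-\ell_m;E)}\cdot\frac{\pi_m(E)\,\pi_{m,n}(E)}{\pi_n(E)^2}.
$$
By comparability, $E\supseteq E_m(R_N^{1/2})$ with probability tending to one. Thus (A3) gives $\pi_m(E)\to1$ and $\pi_n(E)\to1$.

By Lemma A.1, the first fraction is, up to a factor $1+o_P(1)$, the determinant ratio in (6) times the exponential of
$$
U_n'J_n^{-1}U_n-\tfrac12U_m'J_m^{-1}U_m-\tfrac12(2U_n-U_m)'(2J_n-J_m)^{-1}(2U_n-U_m).
$$
This expression is unchanged when $(U_m,U_n)$ is replaced by $(U_m+J_ma,\,U_n+J_na)$, for any vector $a$. We may therefore take $U_n=0$ and $U_m=-J_m\delta$, which gives
$$
-\tfrac12\delta'\{J_m+J_m(2J_n-J_m)^{-1}J_m\}\delta=-\delta'J_n(2J_n-J_m)^{-1}J_m\delta=-\delta'(2J_m^{-1}-J_n^{-1})^{-1}\delta.
$$
This proves (8). Since $Q_0\le1$, and $1/Q_0=O_P(1)$ by Lemma A.1, part (a) follows.

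For (b), time inversion shows that the processes $\mathbb B_k(x)=x\tilde{\mathbb B}_k(1/x)$ are independent standard Brownian motions. When $n/N\to t$, block $k$ of $J_n^{-1}U_n$, multiplied by $N^{\rho_k/2}$, converges to $V_k^{-1}W_k^{1/2}\mathbb B_k(t^{-\rho_k})$. Substitution in (6) shows that the variables $Q_0(n_i|m_i)$ converge jointly to (7). By (a), condition (C) is sufficient.

Conversely, suppose that $Q$ and $Q_0$ have the same limiting distribution. They are bounded, so $\mathbb E(Q_0-Q)\to0$. Part (a) gives $\mathbb E(Q-Q_0)_+\to0$. Hence $\mathbb E|Q-Q_0|\to0$, which implies (C). ∎

The proofs of Lemma A.1 and part (a) also apply to random indices, provided that (A2) and (A3) hold along them.

*Proof of Proposition 3.2.* Let $E=E_n(R_N)$ with $R_N$ slow. By Lemma A.1, it suffices to show that $Z(f;E^c)=o_P(|J_n|^{-1/2})$ for $f=\ell_n$ and $f=2\ell_n-\ell_m$.

In case (i), (A3) and Lemma A.1 give this for $\ell_n$. Moreover, $Z(2\ell_n-\ell_m;E^c)\le O_P(1)Z(\ell_n;E^c)$.

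In case (ii), we use a standard concavity argument (Hjort and Pollard 1993). Put $h=J_n^{1/2}u$. On $|h|=R_N$, the local expansion gives $f\le O_P(R_N)-R_N^2/2$, which is at most $-R_N$ with probability tending to one. Both choices of $f$ are concave and vanish at $h=0$, so $f\le-|h|$ on $E^c$. Thus
$$
Z(f;E^c)\le C|J_n|^{-1/2}\int_{|h|>R_N}e^{-|h|}\,dh=o(|J_n|^{-1/2}).\qquad∎
$$

### A.2 The Trajectory

The next lemma is a stopping time argument of Lévy–Ottaviani type, run backward using exchangeability.

**Lemma A.2.** *Let the data and the model be i.i.d., and put $L_k=\sup_\theta\ell_k(\theta)$. For integers $2\le a\le b$ and $x>0$,*
$$
\mathbb P\Big(\max_{a\le k\le b}L_k>2x\Big)\le\frac2{a-1}\sum_{j=1}^{b-1}\mathbb P(L_j>x).
$$
*Under (5), the maximum is therefore $O_P(1)$ when $a\to\infty$ and $b/a$ is bounded.*

*Proof.* Let $A_k$ be the event that $k$ is the largest index in $[a,b]$ with $L_k>2x$. These events are disjoint, and $A_k$ is invariant under permutations of $y_{1:k}$.

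Fix $1\le j<k$. On $A_k$, the maximized log likelihood ratio of either $y_{1:j}$ or $y_{(j+1):k}$ exceeds $x$, because suprema are subadditive. By exchangeability,
$$
\mathbb P(A_k)\le\mathbb P(A_k,\,L_j>x)+\mathbb P(A_k,\,L_{k-j}>x).
$$
Summing over $j$ gives $(a-1)\mathbb P(A_k)\le2\sum_{j<b}\mathbb P(A_k,\,L_j>x)$. Now sum over $k$. ∎

*Proof of Theorem 3.3.* Fix an integer $T>1$ and write $h=\sqrt N\,u$. We first treat $N\le n\le TN$, and then $n\ge TN$.

*Step 1: local expansion.* The remainder in (4), as a function of $h$ on a fixed ball, is a sum of $n$ i.i.d. continuous functions. Partial sums $S_k$ of i.i.d. elements of a Banach space satisfy
$$
\mathbb P\big(\max_{k\le b}\|S_k\|>x\big)\le9\,\mathbb P(\|S_b\|>x/30)
$$
(Montgomery-Smith 1993). Thus (4) at $TN$ implies (4) uniformly over $N\le n\le TN$. Kolmogorov's inequality gives $\max_{n\le TN}|U_n|=O_P(\sqrt N)$. Consequently, (A2) holds along every random $n\in[N,TN]$.

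*Step 2: tails.* Let $a=\lfloor N/3\rfloor$ and write
$$
\ell_n=\ell_a+\{\ell_n-\ell_a\},\qquad 2\ell_n-\ell_N=\ell_a+\{(\ell_{2a}-\ell_a)+(\ell_n-\ell_N)\}+\{\ell_n-\ell_{2a}\}.
$$
Each expression in braces is the log likelihood ratio of an initial segment of an i.i.d. sequence that does not depend on $n$. For the middle one, the sequence is $y_{a+1},\dots,y_{2a},y_{N+1},y_{N+2},\dots$. All segment lengths lie in $[a,TN]$. Lemma A.2 therefore gives
$$
\max(\ell_n,\ 2\ell_n-\ell_N)\le\ell_a+O_P(1),
$$
uniformly in $\theta$ and $n\in[N,TN]$.

We have $E_n(R_N)\supseteq E_a(cR_N)$, and $Z\{\ell_a;E_a(cR_N)^c\}=o_P(N^{-d/2})$ by (A3) and Lemma A.1. A second use of Lemma A.1 shows that (A3) and (C) hold along every random $n\in[N,TN]$. Choose $n$ to maximize $|Q(n|N)-Q_0(n|N)|$. Theorem 3.1(a) shows that this maximum is $o_P(1)$.

Donsker's theorem for $U_n$, applied in (6), now gives weak convergence on $[1/T,1]$ to $\mathcal Q(1/\alpha|1)$. This is the stated process, with $\mathbb B(x)=\mathbb B_1(1)-\mathbb B_1(1-x)$.

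*Step 3: small $\alpha$.* Fix $\varepsilon>0$. By (4) and Lemma A.1, the posterior density of $h$ under $\pi_N$ is uniformly $O_P(1)$ on the unit ball. Together with (A3), this lets us choose an annulus $A=\{r<|h|\le R\}$ such that $\pi_N(A^c)\le\varepsilon$ with probability at least $1-\varepsilon$, for large $N$. The Cauchy–Schwarz inequality gives
$$
Q(n|N)\le\pi_N(A^c)/\pi_n(A^c)^2. \tag{10}
$$
By the expansion of $\mathcal K$, there are $x>0$ and $r_0\in(0,r)$ such that, for large $N$, we have $N\mathcal K\ge4x$ on $A$ and $N\mathcal K\le x$ on $\{|h|\le r_0\}$.

Let $\Delta_n=\sup_{|h|\le R}|\ell_n/n+\mathcal K|$. The Lipschitz condition implies $\mathbb E\Delta_n\le CR(Nn)^{-1/2}$ (van der Vaart 1998, Example 19.7 and Corollary 19.35). As the norm of an i.i.d. average, $\Delta_n$ is a reverse submartingale. Hence
$$
\mathbb P\Big(\sup_{n\ge TN}\Delta_n>x/N\Big)\le\frac{CR}{x\sqrt T}.
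$$
Outside this event, every $n\ge TN$ satisfies $\ell_n\le-3xn/N$ on $A$ and $\ell_n\ge-2xn/N$ on $\{|h|\le r_0\}$. It follows that $\pi_n(A)\le2(R/r_0)^de^{-xT}$ for large $N$.

For large $T$, inequality (10) then gives $\sup_{n\ge TN}Q(n|N)\le4\varepsilon$ with probability at least $1-2\varepsilon$. The limiting process is at most $(2/T)^{d/2}$ on $[0,1/T]$. Letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### A.3 Adaptive Replenishment

**Lemma A.3.** *Assume (A1)–(A3), and take comparable pairs satisfying (C). Let $g$ be a random density with $\int|g-\pi_m|=o_P(1)$ and $b:=\sup\pi_m/g=O_P(1)$. Let $\hat Q$ be the estimate (3) for the target $\pi_n$, based on $M\to\infty$ draws from $g$. Then $\hat Q-Q(n|m)=o_P(1)$.*

*Proof.* Fix $R$ and put $E=E_n(R)$. By (4), (A3), and Lemma A.1, we have $a:=\sup_E\pi_n/\pi_m=O_P(1)$. The weights are at most $ab$ on $E$. By the conditional Chebyshev inequality, the sample averages of $w1_E$ and $w^21_E$ are $\pi_n(E)+o_P(1)$ and $\int_E\pi_n^2/g+o_P(1)$. Moreover,
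$$
\Big|\int_E\frac{\pi_n^2}{g}-\int_E\frac{\pi_n^2}{\pi_m}\Big|\le a^2b\int|g-\pi_m|=o_P(1).
$$
The conditional means of $w1_{E^c}$ and $w^21_{E^c}$ are $\pi_n(E^c)$ and
$$
\int_{E^c}\frac{\pi_n^2}{g}\le b\int_{E^c}\frac{\pi_n^2}{\pi_m}=\frac{b\,\pi_{m,n}(E^c)}{Q(n|m)}.
$$
Theorem 3.1 gives $1/Q=O_P(1)$. By (A3) and (C), these tail terms vanish in probability as $N\to\infty$ and then $R\to\infty$. Markov's inequality transfers this to their sample averages. Thus the averages of $w$ and $w^2$ are $1+o_P(1)$ and $1/Q+o_P(1)$. ∎

*Proof of Theorem 3.4.* At every step $i$ without replenishment, draw an unused sample from $\pi_{n_i}$, so that $\hat Q_{i,l}$ is defined for all $i<l$. Fix $L$ and relabel the steps $j-L,\dots,j$ as $0,\dots,L$.

By Lemma A.3 and Theorem 3.1, the entries $\hat Q_{i,l}$ in this window with $l-i\le\bar r$ converge jointly to $\mathcal Q(\alpha^{-l}|\alpha^{-i})$ as $j\to\infty$. By (7), these limits have the form $F_{l-i}(\xi_{i+1},\dots,\xi_l)$, where the $F_r$ are fixed functions and the $\xi_l$ are i.i.d. standard normal vectors. Since some $W_k\ne0$, each limit has a continuous distribution.

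Consider an auxiliary run that replenishes at step 0 of the window and then follows the rule using these entries. Its replenishment times and monitored values converge in distribution to those of the same rule applied to the limiting array.

In that array, the first replenishment time is a stopping time for $(\xi_l)$, so the cycles are i.i.d. with length distributed as $\gamma$. Also $\mathbb P(\gamma=1)>0$. By the renewal theorem, the probability $p_l$ of replenishing at step $l$ tends to $1/\mathbb E\gamma$. The expectation of $f$ at the value monitored at step $L$ is therefore
$$
\sum_{r=1}^{\bar r}p_{L-r}\,\mathbb E\{f(\mathcal Q_r);\gamma\ge r\}\ \longrightarrow\ \frac1{\mathbb E\gamma}\mathbb E\sum_{r=1}^\gamma f(\mathcal Q_r)\qquad(L\to\infty).
$$
The proportion of replenishments in the window also tends to $1/\mathbb E\gamma$ in mean.

It remains to compare the auxiliary and actual runs. Call $l\ge\bar r$ *forcing* if $\hat Q_{i,l}<q$ for every $i\in[l-\bar r,l-1]$. Because of the cap, both runs replenish at a forcing step, and they agree afterward.

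In the limiting array, the steps $\bar r,2\bar r,\dots$ are forcing independently and with a common probability. This probability is positive: take the last normal vector large in a direction not annihilated by the $\mathbf M_k$, and keep the others bounded. Thus the runs agree after step $\sqrt L$ with probability tending to one, as $j\to\infty$ and then $L\to\infty$. This proves the limit for $\hat Q_j$, and it also gives
$$
\lim_{L\to\infty}\limsup_{j\to\infty}\mathbb E\Big|\frac{N_j-N_{j-L}}L-\frac1{\mathbb E\gamma}\Big|=0.
$$
Averaging over consecutive windows proves the limit for $N_j/j$. ∎

### A.4 The Geostatistical Model

Rescale the data so that $v^*=1$. Put $\psi=(\kappa/\kappa^*-1,\ v-1)$ and $\eta=(\zeta,\beta)$, so that $\psi^*=0$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa^*K_{\zeta^*}$ on $\mathcal S$, with representers $k_s$. It consists of restrictions of the Sobolev space $H^b(\mathbb R^D)$, where $b=\nu+D/2$, so it contains the covariates. Let $S_nf=(f(s_1),\dots,f(s_n))'$, and define
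$$
\Sigma_*=I+S_nS_n^*,\qquad F=\Sigma_*^{-1/2}S_n,\qquad P_1=FF^*=I-\Sigma_*^{-1},\qquad P_2=I-P_1.
$$
The last three operators have norm at most one.

The next lemma is a quantitative form of the spectral criterion for equivalence of Gaussian measures (Stein 1999, Chapter 4).

**Lemma A.4.** *There are self-adjoint operators $T_\zeta$ on $\mathcal H$ with $\kappa^*K_\zeta(s-s')=\langle k_s,(I+T_\zeta)k_{s'}\rangle$ and $T_{\zeta^*}=0$. On the box, $\|T_\zeta-T_{\zeta'}\|_F\le C|\zeta-\zeta'|$.*

*Proof.* Hilbert–Schmidt operators correspond isometrically to kernels in $\mathcal H\otimes\mathcal H$. Let $\chi$ be smooth, compactly supported, and equal to one on $\mathcal S$. It suffices to bound the norm of $\chi(s)(K_\zeta-K_{\zeta'})(s-s')$ in $H^b\otimes H^b$.

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The Fourier transform of this function has modulus at most $C|\zeta-\zeta'|\,|\hat\chi(\omega+\omega')|\,\langle\omega'\rangle^{-2b-2}$. Since $\langle\omega\rangle\le\sqrt2\langle\omega+\omega'\rangle\langle\omega'\rangle$, its squared norm is at most
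$$
C|\zeta-\zeta'|^2\int\langle\omega\rangle^{2b}|\hat\chi(\omega)|^2\,d\omega\int\langle\omega'\rangle^{-4}\,d\omega'.
$$
Both integrals are finite for $D\le3$. ∎

To find the growth of the information, we compare regularized covariance operators, as in kernel regression (Caponnetto and De Vito 2007).

**Lemma A.5.** *We have $\operatorname{tr}P_1=O_P(n^\rho)$, and $n^{-\rho}\operatorname{tr}P_1^2$ converges in probability to a constant $c_1>0$.*

*Proof.* Put $\hat\Gamma=S_n^*S_n=\sum_ik_{s_i}\otimes k_{s_i}$ and $\Gamma=\mathbb E\hat\Gamma=n\mathcal C$. The operator $\mathcal C$ is injective because $\mathcal S$ is the support of the design. Its eigenvalues $a_j$ are those of the Matérn integral operator weighted by the design density. For a bounded, compactly supported, Riemann integrable weight, Widom's (1963) theorem gives $a_j\sim c_0j^{-1/\rho}$ with $c_0>0$.

Let $e_j$ be the eigenvectors of $\mathcal C$. Then
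$$
\operatorname{tr}P_1=\operatorname{tr}\{\hat\Gamma(I+\hat\Gamma)^{-1}\}\le\sum_j\min(1,\langle e_j,\hat\Gamma e_j\rangle).
$$
The expectation of this sum is at most $\sum_j\min(1,na_j)=O(n^\rho)$, which proves the first assertion.

By Dini's theorem, $\varepsilon_n=\sup_{s\in\mathcal S}\langle k_s,(I+\Gamma)^{-1}k_s\rangle\to0$. The operator $\Delta=(I+\Gamma)^{-1/2}(\hat\Gamma-\Gamma)(I+\Gamma)^{-1/2}$ is a centered i.i.d. sum, so
$$
\mathbb E\|\Delta\|_F^2\le n\,\mathbb E\langle k_s,(I+\Gamma)^{-1}k_s\rangle^2\le\varepsilon_n\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}=o(n^\rho).
$$
For fixed $\varepsilon>0$, only $o_P(n^\rho)$ eigenvalues of $\Delta$ lie outside $[-\varepsilon,\varepsilon]$. After a perturbation of that rank, $I+\hat\Gamma$ therefore lies between $(1-\varepsilon)(I+\Gamma)$ and $(1+\varepsilon)(I+\Gamma)$.

Let $\hat{\mathcal N}(x)$ and $\mathcal N(x)$ count the eigenvalues of $\hat\Gamma$ and $\Gamma$ above $x$. For $\varepsilon<\min(1,x)$, the min–max principle gives
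$$
\mathcal N\Big(\frac{x+\varepsilon}{1-\varepsilon}\Big)-o_P(n^\rho)\le\hat{\mathcal N}(x)\le\mathcal N\Big(\frac{x-\varepsilon}{1+\varepsilon}\Big)+o_P(n^\rho).
$$
Thus $n^{-\rho}\hat{\mathcal N}(x)\to(c_0/x)^\rho$ in probability. By monotonicity, the convergence is locally uniform on $(0,\infty)$. Finally,
$$
\operatorname{tr}P_1^2=\int_0^\infty\hat{\mathcal N}(x)\frac{2x}{(1+x)^3}\,dx,
$$
and the integrand is at most $2(1+x)^{-2}\operatorname{tr}P_1$. The first assertion controls both ends of the integral, giving $c_1=\int_0^\infty(c_0/x)^\rho\,2x(1+x)^{-3}dx$. ∎

*Proof of Theorem 4.1.* The Gaussian calculations are conditional on all locations, with constants that do not depend on them. The vector $\xi=\Sigma_*^{-1/2}(y_{1:n}-X\beta^*)$ is standard normal. Under $\theta$, it has mean $\mu=F\{x'(\beta-\beta^*)\}$ and covariance
$$
\Omega=I+A+(1+\psi_1)G,\qquad A=\psi_1P_1+\psi_2P_2,\qquad G=FT_\zeta F^*.
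$$
The spectral densities are comparable over the box, so $cI\preceq\Omega\preceq CI$. Uniformly in $n$, the maps $\mu$, $G$, and $\Omega^{-1}$ are bounded and Lipschitz in $\theta$, in the Euclidean, Hilbert–Schmidt, and operator norms, respectively.

Put $\Xi(B)=\xi'B\xi-\operatorname{tr}B$. Direct calculation gives
$$
\ell_n=-\mathcal K_n+\psi_1X_1+\psi_2X_2+Y, \tag{11}
$$
where
$$
X_k=\tfrac12\Xi(\Omega^{-1}P_k),\qquad Y=\tfrac12(1+\psi_1)\Xi(\Omega^{-1}G)+\xi'\Omega^{-1}\mu,
$$
and the Kullback–Leibler divergence is
$$
\mathcal K_n=\Phi(\Omega)+\tfrac12\mu'\Omega^{-1}\mu,\qquad\Phi(\Omega)=\tfrac12\{\log|\Omega|+\operatorname{tr}(\Omega^{-1}-I)\}.
$$
The score for $\psi$ is $U_n=(X_1(\theta^*),X_2(\theta^*))'$. Its conditional covariance $\mathcal I_n$ has entries $\frac12\operatorname{tr}(P_kP_l)$. Take $J_n=\frac12\operatorname{diag}(c_1n^\rho,n)$. Since $\rho<1$, Lemma A.5 gives
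$$
J_n^{-1/2}\mathcal I_nJ_n^{-1/2}\overset{P}{\to}I,\qquad\text{and hence}\qquad\tfrac14\|A\|_F^2=\tfrac12\psi'J_n\psi\,\{1+o_P(1)\} \tag{12}
$$
uniformly in $\psi$. Condition (A1) holds with $\Lambda$ the conditional prior of $\eta$ given $\psi=0$.

*Step 1: random terms.* For every $r$, the $L^r$ norm of $\Xi(B)$ is at most $C_r\|B\|_F$, and that of $\xi'a$ is at most $C_r|a|$. Hence the fields $X_k/\|P_k\|_F$ and $Y$ have bounded $L^r$ norms, and their increments have $L^r$ norm at most $C_r|\theta-\theta'|$. By Kolmogorov's criterion, they are tight in the space of continuous functions on the box.

At $\psi=0$, we have $\|(\Omega^{-1}-I)P_k\|_F\le C$, while $\|P_k\|_F\to\infty$ in probability. Thus $(X_k-U_{n,k})/\|P_k\|_F\to0$ in probability at each $(0,\eta)$. Tightness makes this uniform on the shrinking sets $E_n(R)$, where $|\psi_k|\,\|P_k\|_F=O_P(1)$. Uniformly on these sets,
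$$
\psi_1X_1+\psi_2X_2+Y=\psi'U_n+Y(0,\eta)+o_P(1). \tag{13}
$$

*Step 2: the divergence.* On $E_n(R)$, the matrix $B=A+\psi_1G$ satisfies $\|B\|=o(1)$ and $\|B\|_F=O_P(1)$ uniformly. With $\Omega_t=I+G+tB$,
$$
\Phi(\Omega_1)-\Phi(\Omega_0)=\frac12\int_0^1\operatorname{tr}\{\Omega_t^{-2}(G+tB)B\}\,dt.
$$
By Lemma A.4, the family $\{T_\zeta\}$ is compact in Hilbert–Schmidt norm. For any $\varepsilon>0$, each $T_\zeta$ is therefore the sum of an operator with trace norm at most $C_\varepsilon$ and one with Hilbert–Schmidt norm at most $\varepsilon$. The same holds for $G$. Consequently,
$$
|\operatorname{tr}(\Omega_t^{-2}GB)|\le C(C_\varepsilon\|B\|+\varepsilon\|B\|_F),
$$
and this trace is $o_P(1)$ because $\varepsilon$ is arbitrary. Also,
$$
|\operatorname{tr}\{(\Omega_t^{-2}-I)B^2\}|\le C\|G+tB\|_F\|B\|_F\|B\|=o_P(1).
$$
Hence $\Phi(\Omega_1)-\Phi(\Omega_0)=\frac14\|B\|_F^2+o_P(1)$. The mean term of $\mathcal K_n$ is Lipschitz, and $\|B-A\|_F\to0$. Combining these facts with (11)–(13) gives, uniformly on $E_n(R)$,
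$$
\ell_n(\psi,\eta)=\psi'U_n-\tfrac12\psi'J_n\psi+\ell_n(0,\eta)+o_P(1).
$$

*Step 3: the remaining parameters.* The gradient of $\Phi$ is $\frac12\Omega^{-2}(\Omega-I)$. It has bounded Hilbert–Schmidt norm on the convex hull of the matrices $I+G$. Therefore $\mathcal K_n(0,\cdot)$ is uniformly bounded and Lipschitz, and $\ell_n(0,\cdot)$ is tight in the space of continuous functions on $H$.

For fixed $\eta$, the likelihood ratio $e^{\ell_n(0,\eta)}$ is a nonnegative martingale, so it converges almost surely. Its limit is positive because $\ell_n(0,\eta)=O_P(1)$. Pointwise convergence and tightness imply that $\ell_n(0,\cdot)$ converges uniformly in probability to a continuous function $\lambda$. This proves (A2).

*Step 4: tails.* Let $h=J_n^{1/2}\psi$. On a compact subset of $(0,\infty)$, we have $\log x+1/x-1\ge c(x-1)^2$. By (12), with probability tending to one,
$$
\mathcal K_n\ge c\|\Omega-I\|_F^2\ge c|h|^2-C
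$$
throughout the box. Step 1 gives $|\ell_n+\mathcal K_n|\le O_P(1)(1+|h|)$ uniformly. The same bound holds for $|\ell_m+\mathcal K_m|$, since $J_m\preceq J_n$.

Kullback–Leibler divergence cannot decrease when observations are added, so $2\mathcal K_n-\mathcal K_m\ge\mathcal K_n$. It follows that
$$
\max(\ell_n,\ 2\ell_n-\ell_m)\le-c|h|^2+O_P(1)(1+|h|).
$$
The prior density is bounded, so both likelihoods have integral $o_P(|J_n|^{-1/2})$ over $\{|h|>R_N\}$. Lemma A.1 gives (A3) and (C).

*Step 5: the scores.* The score is a martingale, so the conditional covariance of $U_m$ and $U_n$ is $\mathcal I_m$ for $m\le n$. The whitened data at size $m$ are obtained from those at size $n$ by a matrix with orthonormal rows. Thus each coordinate of $U_m$ is a centered quadratic form in $\xi$, with operator norm at most $1/2$.

Any fixed linear combination of the normalized scores in (A4) is therefore $\Xi(B)$, for a symmetric $B$ with $\|B\|\to0$. By (12), its conditional variance converges in probability to the variance prescribed by (A4) with
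$$
(\rho_1,\rho_2)=(\rho,1),\qquad V_1=W_1=c_1/2,\qquad V_2=W_2=1/2.
$$
Diagonalizing $B$ and applying Lyapunov's theorem proves (A4). Here $d_1=d_2=1$ and $\mathbf M_1=\mathbf M_2=1$, so Theorem 3.1(b) gives (9). ∎
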